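# Coderivative tests for K-preinvex maps and the codimension of the range in its bidual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Invariant K-monotonicity of the normal subdifferential is examined as a test for K-preinvexity, for arbitrary closed convex pointed cones and without attainment of the marginal functions. The maps are defined on Asplund spaces, are locally epi-Lipschitz and have closed convex epigraphical values, and Conditions A and C are assumed. For locally bounded maps into a Banach space $Y$, the strength of the test is determined by $\dim Y^{**}/Y$. If this number is zero, the test is valid. If it is one, as for the James space, the test makes the marginal functions convex along $\eta$-segments up to countably many concave corners, and a corner can occur. If it is at least two, every Lipschitz function on the line is a marginal function of a map which passes the test for a suitable cone. Without boundedness, the test is valid for all cones exactly when $Y$ is finite dimensional.

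**Keywords:** Set-valued maps; K-preinvex maps; Normal coderivative; Support functionals; Quasi-reflexive spaces

## 1 Introduction

Convexity of a lower semicontinuous function can be recognized from monotonicity of its subdifferential [6], and several convexity criteria have been developed for set-valued maps; see, e.g. [2, 8, 13, 17]. Sach and Yen [17] worked with the contingent derivative of the epigraphical multifunction. Oveisiha and Zafarani [13, Theorems 3.7 and 3.8] used the normal subdifferential of Bao and Mordukhovich [1]. For locally epi-Lipschitz maps between Asplund spaces with closed convex epigraphical values, they showed under Conditions A and C that

$$\partial F \text{ is invariant } K\text{-monotone}\ \Longrightarrow\ F \text{ is } K\text{-preinvex}. \tag{1.1}$$

A standing assumption of [13] is that each functional in the dual cone attains its infimum on each value of $F$.

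The test in (1.1) compares two values of $F$ only through a functional which supports both. It is therefore related to common support functionals of convex sets. Edelstein and Thompson [7] found two bounded closed convex bodies in $c_0$ with no common nonzero support functional; see also the survey [5]. This cannot happen in a space with the Radon–Nikodým property, where the support functionals of a bounded closed convex set are residual [15, Chapter 5]. We show that adding an ordering cone creates a different obstruction, which is present even in such spaces and is measured by

$$\nu(Y):=\dim Y^{**}/Y .$$

Here, we keep the other hypotheses on $X$, $\eta$ and $F$, remove attainment, and determine the Banach spaces $Y$ in which (1.1) holds for every closed convex pointed cone.

| Class of maps | (1.1) holds if and only if |
|---|---|
| no further restriction | $\dim Y<\infty$ |
| locally bounded | $\nu(Y)=0$ |
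| locally bounded, with Gâteaux differentiable marginal functions | $\nu(Y)\le 1$ |

Sufficiency in the second row is covered by the statement in [13], since attainment is then automatic. The borderline case $\nu(Y)=1$ rests on a geometric fact. Among any four nonempty closed convex sets of the form "bounded set plus $K$", where $K\ne\{0\}$, two have a common support functional which does not vanish on $K$. Three such sets do not suffice.

Section 2 fixes the notation and lists the known results that we use. Section 3 proves the positive results. The counterexamples and the characterizations are given in Section 4.

## 2 Preliminaries

All spaces are real Banach spaces, $B_Y$ is the closed unit ball of $Y$, and $Y$ is regarded as a subspace of $Y^{**}$. The James space $J$ satisfies $\nu(J)=1$ [9]. Finiteness of $\nu$ passes to duals and closed subspaces [4]. Hence, if $\nu(Y)<\infty$, the separable subspaces of $Y$ and $Y^*$ have separable duals, so that $Y$ and $Y^*$ are Asplund.

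For $z\in\Omega\subset Z$ and $\varepsilon\geq0$, a functional $z^*$ is an $\varepsilon$-normal to $\Omega$ at $z$ if
$$\limsup_{u\to z,\ u\in\Omega}\frac{\langle z^*,u-z\rangle}{\|u-z\|}\le\varepsilon .$$
The basic normal cone $N(z;\Omega)$ consists of the weak\* limits of sequences of $\varepsilon_k$-normals at points $z_k\in\Omega$, where $z_k\to z$ and $\varepsilon_k\downarrow0$. If $\Omega$ agrees near $z$ with a convex set, this is the usual normal cone to that set [12].

Let $K\subset Y$ be a closed convex pointed cone and $K^+:=\{y^*\in Y^*\mid y^*\ge0\text{ on }K\}$. For $F:X\rightrightarrows Y$, put $\mathcal E_F(x):=F(x)+K$ and $\operatorname{epi}F:=\operatorname{gr}\mathcal E_F$. The normal subdifferential, the marginal function and the minimum set are
$$\partial F(x,y)(y^*):=\{\xi\in X^*\mid(\xi,-y^*)\in N((x,y);\operatorname{epi}F)\},$$
$$f_{y^*}(x):=\inf_{y\in F(x)}y^*(y),\qquad M_{y^*}(x):=\{y\in F(x)\mid y^*(y)=f_{y^*}(x)\}.$$
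We allow $M_{y^*}(x)$ to be empty. For $y^*\in K^+$, it is nonempty exactly when $y^*$ attains its infimum on $\mathcal E_F(x)$.

**Definition 2.1.** [8, 13] *Let $\eta:X\times X\to X$.*

*(1) $F$ is K-preinvex if, for all $x_1,x_2\in X$ and $\lambda\in[0,1]$,*
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subset\mathcal E_F(x_2+\lambda\eta(x_1,x_2)).$$

*(2) $F$ is K-invex if, whenever $y^*\in K^+$, $y_i\in M_{y^*}(x_i)$ and $\xi\in\partial F(x_1,y_1)(y^*)$,*
$$\langle\xi,\eta(x_2,x_1)\rangle\le y^*(y_2-y_1).$$

*(3) $\partial F$ is invariant K-monotone if, whenever $y^*\in K^+$, $y_i\in M_{y^*}(x_i)$ and $\xi_i\in\partial F(x_i,y_i)(y^*)$,*
$$\langle\xi_1,\eta(x_2,x_1)\rangle+\langle\xi_2,\eta(x_1,x_2)\rangle\le0 .$$

Adding two inequalities shows that (2) implies (3).

**Condition A.** [8] $F(x_1)\subset\mathcal E_F(x_2+\eta(x_1,x_2))$ for all $x_1,x_2\in X$.

**Condition C.** [11] For all $x,z\in X$ and $\lambda\in[0,1]$,
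$$\eta(z,z+\lambda\eta(x,z))=-\lambda\eta(x,z),\qquad\eta(x,z+\lambda\eta(x,z))=(1-\lambda)\eta(x,z).$$

**Definition 2.2.** *We call $F$ admissible if $X$ is Asplund, Conditions A and C hold, $\operatorname{gr}F$ is closed, $\mathcal E_F$ has nonempty closed convex values, and $F$ is locally epi-Lipschitz. The last requirement means that each point has a neighborhood on which $\mathcal E_F(x)\subset\mathcal E_F(u)+L\|x-u\|B_Y$ for some $L\ge0$. We call $F$ locally bounded if each point has a neighborhood with bounded image.*

For an admissible map, $\operatorname{epi}F$ is closed, and the separation theorem gives
$$\mathcal E_F(x)=\{y\in Y\mid y^*(y)\ge f_{y^*}(x)\text{ for all }y^*\in K^+\}.\tag{2.1}$$

**Theorem 2.1.** [12] *Let $Z$ be Asplund, $\Omega\subset Z$ closed and $h:Z\to\mathbb R$ convex and continuous. If $z$ is a local minimizer of $h$ on $\Omega$, then $0\in\partial h(z)+N(z;\Omega)$.*

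**Theorem 2.2.** [3] *Let $C\subset Y$ be nonempty, closed and convex. Every $y^*\in Y^*$ which is bounded below on $C$ is a norm limit of functionals attaining their infimum on $C$.*

**Theorem 2.3.** [10] *Let $T$ be a complete metric space and $Z$ an Asplund space. Every weak\* upper semicontinuous map $T\rightrightarrows Z^*$ with nonempty weak\* compact values has a selection of the first Baire class for the norm. In particular, this selection is norm continuous at each point of a dense $G_\delta$ subset of $T$.*

## 3 Sufficient conditions for K-preinvexity

In this section, we study the marginal functions along $\eta$-segments. For an admissible $F$ and $x_1,x_2\in X$, write
$$w:=\eta(x_1,x_2),\qquad x(t):=x_2+tw,\qquad\varphi_{y^*}(t):=f_{y^*}(x(t)),\qquad t\in[0,1].$$
By the epi-Lipschitz property, each $\varphi_{y^*}$ with $y^*\in K^+$ is either Lipschitz or identically $-\infty$.

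We call $\sigma$ a *$\delta$-slope* of $\varphi$ at $t\in\,]0,1[$ if
$$\varphi(r)\ge\varphi(t)+\sigma(r-t)-\delta|r-t|\quad\text{for all }r\text{ near }t.$$
A *subgradient* is a number which is a $\delta$-slope for every $\delta>0$.

**Lemma 3.1.** *Let $F$ be admissible. If, for all $x_1,x_2\in X$, every finite $\varphi_{y^*}$ with $y^*\in K^+$ is convex, then $F$ is K-preinvex.*

*Proof.* Let $y_i\in F(x_i)$. Condition A gives $y_1\in\mathcal E_F(x(1))$. Hence, whenever $\varphi_{y^*}$ is finite,
$$y^*(\lambda y_1+(1-\lambda)y_2)\ge\lambda\varphi_{y^*}(1)+(1-\lambda)\varphi_{y^*}(0)\ge\varphi_{y^*}(\lambda).$$
Now apply (2.1). □

**Lemma 3.2.** *Let $Y$ be Asplund, $F$ admissible and $\partial F$ invariant K-monotone. Suppose that $y^*\in K^+$, $0<s_1<s_2<1$, $M_{y^*}(x(s_i))\ne\emptyset$ and $\sigma_i$ is a $\delta$-slope of $\varphi_{y^*}$ at $s_i$, $(i=1,2)$. Then $\sigma_1\le\sigma_2+2\delta$.*

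*Proof.* Take $y_i\in M_{y^*}(x(s_i))$ and a Lipschitz constant $L$ for $f_{y^*}$ near $x(s_i)$. The convex function
$$(t,x,y)\longmapsto y^*(y)+L\|x-x_2-tw\|-\sigma_it+\delta|t-s_i|$$
has a local minimum on $\mathbb R\times\operatorname{epi}F$ at $(s_i,x(s_i),y_i)$. By Theorem 2.1, there are $x^*\in X^*$ and $\theta\in[-\delta,\delta]$ with
$$-\langle x^*,w\rangle-\sigma_i+\theta=0,\qquad(-x^*,-y^*)\in N((x(s_i),y_i);\operatorname{epi}F).$$
Thus $\xi_i:=-x^*$ belongs to $\partial F(x(s_i),y_i)(y^*)$ and $|\langle\xi_i,w\rangle-\sigma_i|\le\delta$.

We next use a standard consequence of Condition C. Its second identity gives $\eta(x_1,x(s_1))=(1-s_1)w$. Its first identity, with $\lambda=(s_2-s_1)/(1-s_1)$, then gives $\eta(x(s_1),x(s_2))=(s_1-s_2)w$. One more application, with $\lambda=1$, gives $\eta(x(s_2),x(s_1))=(s_2-s_1)w$. Invariant K-monotonicity therefore yields $\langle\xi_1,w\rangle\le\langle\xi_2,w\rangle$, and the claim follows. □

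**Theorem 3.3.** *Let $F$ be admissible and $\partial F$ invariant K-monotone. Suppose that $\dim Y<\infty$, or that $Y$ is reflexive and $F$ has bounded values. Then $F$ is K-preinvex.*

*Proof.* Suppose that $y^*\in K^+$ attains its infimum on every $\mathcal E_F(x(t))$. By Lemma 3.2, the derivative of the Lipschitz function $\varphi_{y^*}$ is nondecreasing on the set where it exists. Hence $\varphi_{y^*}$ is convex.

In the reflexive case this applies to all $y^*\in K^+$, because the weak closure of $F(x)$ is a weakly compact subset of $\mathcal E_F(x)$.

If $\dim Y<\infty$, the closed concave functions $y^*\mapsto\inf y^*(\mathcal E_F(x(t)))$ have a common domain $\Delta\subset K^+$. The infima are attained when $y^*\in\operatorname{ri}\Delta$ [16, Theorem 23.4 and Corollary 23.5.3]. For any other $y^*\in\Delta$, approach $y^*$ along a segment from $\operatorname{ri}\Delta$. By [16, Theorem 7.5], $\varphi_{y^*}$ is then a pointwise limit of convex functions.

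In both cases Lemma 3.1 applies. □

The next lemma replaces attainment when $\nu(Y)=1$.

**Lemma 3.4.** *Let $\nu(Y)=1$. For $i=1,\dots,4$, let $I_i$ be a compact interval or a point, $c_i:I_i\to\mathbb R$ a continuous function, and $F_i:I_i\rightrightarrows Y$ an epi-Lipschitz map with bounded range such that $\mathcal E_{F_i}$ has nonempty closed convex values. Then every nonempty relatively open set $W\subset K^+$ contains a $y^*$ such that, for at least two indices $i$, the function $(t,y)\mapsto y^*(y)+c_i(t)$ attains its infimum on $\operatorname{epi}F_i$.*

*Proof.* Let $\pi:Y^{**}\to\mathbb R$ be a continuous linear functional with kernel $Y$, and put
$$\widetilde K:=\{k\in Y^{**}\mid\langle k,p\rangle\ge0\text{ for all }p\in K^+\}.$$
Let $rB_Y$ contain the four ranges, and let $\Gamma_i$ be the weak\* closure of $\operatorname{gr}F_i$ in $\mathbb R\times Y^{**}$. The marginal functions of $F_i$ for $p\in K^+$ are continuous, so (2.1) gives
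$$Y\cap(u+\widetilde K)\subset\mathcal E_{F_i}(t)\qquad\text{for all }(t,u)\in\Gamma_i.\tag{3.1}$$

For $q\in K^+$, the infimum in the statement equals
$$m_i(q):=\min\{\langle u,q\rangle+c_i(t)\mid(t,u)\in\Gamma_i\}.$$
The minimized function is jointly continuous on $K^+\times\Gamma_i$ for the norm and weak\* topologies, and $\Gamma_i$ is weak\* compact. Hence the map which sends $q$ to the set of minimizers satisfies the assumptions of Theorem 2.3 with $Z=\mathbb R\times Y^*$. Let $q\mapsto(t_i(q),u_i(q))$ be the resulting selection, and choose $q_0\in W$ at which all four selections are norm continuous.

Two of the four numbers $\pi(u_i(q_0))$ are both zero, both positive or both negative; say those with $i=1,2$. If they are zero, then $y^*=q_0$ works by (3.1). Otherwise, after changing the sign of $\pi$ if necessary and shrinking $W$ around $q_0$, there is $\varepsilon>0$ with
$$\pi(u_i(q))>\varepsilon\qquad\text{for }q\in W,\ i=1,2.$$
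Put $G:=\{k\in\widetilde K\mid\pi(k)=-1\}$. We claim that
$$\inf_{k\in G}\langle k,q\rangle=0\qquad\text{for all }q\in W.\tag{3.2}$$

First let $q\in W$ be a continuity point of $u_1$. Choose $(s_j,y_j)\in\operatorname{gr}F_1$ with $s_j\to t_1(q)$ and $q(y_j)\to\langle u_1(q),q\rangle$. Then $\varepsilon_j:=q(y_j)+c_1(s_j)-m_1(q)\to0$. For $p\in K^+\cap B_{Y^*}$ and $\tau>0$, we have
$$m_1(q)+\varepsilon_j+\tau p(y_j)\ \ge\ m_1(q+\tau p)\ \ge\ m_1(q)+\tau\langle u_1(q+\tau p),p\rangle .$$
Therefore
$$\langle y_j-u_1(q),p\rangle\ge-\varepsilon_j/\tau-\|u_1(q+\tau p)-u_1(q)\|.$$
The last norm tends to zero with $\tau$, uniformly in $p$. So there are positive $\theta_j\to0$ such that $\langle y_j-u_1(q),p\rangle\ge-\theta_j\|p\|$ for all $p\in K^+$.

It follows that $y_j-u_1(q)$ lies in the weak\* closed convex set $\widetilde K+\theta_jB_{Y^{**}}$. Indeed, a separating $p\in Y^*$ would be bounded below on $K$, hence would belong to $K^+$ and violate the last inequality.

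We obtain $k_j\in\widetilde K$ with $\|k_j-y_j+u_1(q)\|\to0$. Thus $\langle k_j,q\rangle\to0$ and $\pi(k_j)\to-\pi(u_1(q))<-\varepsilon$. Dividing $k_j$ by $|\pi(k_j)|$, we see that
$$h(q):=\inf\{\langle k,q\rangle\mid k\in G,\ \|k\|\le(2r+1)/\varepsilon\}=0.$$
The function $h$ is Lipschitz and the continuity points of $u_1$ are dense in $W$. Hence $h=0$ on $W$, which proves (3.2).

Fix $k_0\in G$. The set $G-k_0$ is a closed convex subset of $Y$ and is stable under addition of $K$. By Theorem 2.2, there are functionals $y^*$ arbitrarily close to $q_0$ which attain their infimum on it. They lie in $K^+$, so we may take $y^*\in W$. By (3.2), there is $k\in G$ with $\langle k,y^*\rangle=0$. For $i=1,2$, put
$$z_i:=u_i(y^*)+\pi(u_i(y^*))\,k .$$
Then $\pi(z_i)=0$, so (3.1) gives $z_i\in\mathcal E_{F_i}(t_i(y^*))$. Moreover, $y^*(z_i)+c_i(t_i(y^*))=m_i(y^*)$. □

**Theorem 3.5.** *Let $\nu(Y)=1$, let $F$ be admissible and locally bounded, and let $\partial F$ be invariant K-monotone. Fix $x_1,x_2\in X$ and $y^*\in K^+$. Then there are at most countably many distinct points $t_n\in\,]0,1[$ and numbers $\kappa_n>0$, with $\sum\kappa_n<\infty$, such that*
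$$t\longmapsto\varphi_{y^*}(t)+\sum_n\kappa_n|t-t_n|$$
*is convex on $[0,1]$. At $t_n$, the left derivative of $\varphi_{y^*}$ exceeds its right derivative by $2\kappa_n$.*

*Proof.* Write $\varphi=\varphi_{y^*}$. By a *descending chain* we mean points $r_1<r_2<r_3<r_4$ of $]0,1[$ together with subgradients $\sigma_1>\sigma_2>\sigma_3>\sigma_4$ of $\varphi$ at these points. We first show that there is none.

Suppose that one exists. Take $\delta>0$ with $\sigma_i-\sigma_{i+1}>2\delta$ for $i=1,2,3$, and put $c_i(t):=-\sigma_it+\delta|t-r_i|$. Choose disjoint compact intervals $I_i\subset\,]0,1[$ centered at $r_i$, so small that $\varphi+c_i$ is strictly larger at both endpoints than at $r_i$. Since $F$ has bounded values, the same inequalities hold for $\varphi_q+c_i$ when $q$ is in a relatively open neighborhood $W$ of $y^*$ in $K^+$.

Apply Lemma 3.4 to $F_i(t):=F(x(t))$, $t\in I_i$. We get $q\in W$, indices $i<j$ and, for $l=i,j$, a minimizer $s_l$ of $\varphi_q+c_l$ on $I_l$ with $M_q(x(s_l))\ne\emptyset$. The point $s_l$ is interior to $I_l$, so $\sigma_l$ is a $\delta$-slope of $\varphi_q$ at $s_l$. Lemma 3.2 gives $\sigma_i\le\sigma_j+2\delta$, a contradiction.

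Let $D\subset\,]0,1[$ be the set where $\varphi$ is differentiable, and let $L$ be a Lipschitz constant of $\varphi$. If $s<s'$ belong to $D$ and $\varphi'(s)<\rho<\varphi'(s')$, then $\varphi(t)-\rho t$ has an interior minimum on $[s,s']$, and $\rho$ is a subgradient there.

Now take $s_0<\dots<s_m$ in $D$. No number $\rho$ satisfies $\varphi'(s_k)<\rho<\varphi'(s_{k+1})$ for four indices $k$, since four decreasing numbers close to $\rho$ would produce a descending chain. Integrating over $\rho\in[-L,L]$, we get
$$\sum_k\big(\varphi'(s_{k+1})-\varphi'(s_k)\big)^+\le6L .$$
Thus $\varphi'$ has bounded variation on $D$. The distributional derivative $\mu:=\varphi''$ is therefore a finite signed measure on $]0,1[$, and $\mu(\{t\})=\varphi'_+(t)-\varphi'_-(t)$.

It remains to show that the negative part $\mu^-$ is purely atomic. By differentiation of measures, for $\mu^-$-almost every $t$ we have $\mu([t-h,t+h])<0$ for all small $h>0$. If $\mu^-$ were not purely atomic, we could choose such a $t$ with $\mu(\{t\})=0$. Then $t\in D$ and $\varphi'|_D$ is continuous at $t$.

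Choose small $h_k\downarrow0$ with $t\pm h_k\in D$, so that $\varphi'(t+h_k)<\varphi'(t-h_k)$. Either $\varphi'(t+h_k)<\varphi'(t)$ infinitely often, or $\varphi'(t-h_k)>\varphi'(t)$ infinitely often. In either case a subsequence converges strictly monotonically to $\varphi'(t)$, and four of its terms form a descending chain. This is impossible. Hence $\mu^-$ consists of masses $2\kappa_n$ at points $t_n$, which proves the theorem. □

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, suppose that each $f_{y^*}$, $y^*\in K^+$, is Gâteaux differentiable or has a nonempty Fréchet subdifferential at every point. Then $F$ is K-preinvex.*

*Proof.* Each $\varphi_{y^*}$ has a subgradient at every point of $]0,1[$, so there are no points $t_n$. Apply Lemma 3.1. □

## 4 K-invex maps which are not K-preinvex

This section shows that the conditions on $Y$ in Section 3 cannot be weakened. Throughout, $|\cdot|$ is the Euclidean norm of $\mathbb R^d$.

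**Definition 4.1.** *A $d$-system in $Y$ consists of a closed subspace $Y_0$, a vector $e\in Y\setminus Y_0$, and linear maps $D_n:\mathbb R^d\to Y_0$ and $v_n:Y_0\to\mathbb R^d$, $n\ge1$, such that*
$$v_nD_m=\delta_{nm}\mathrm{Id},\qquad c:=\sup_n\|v_n\|<\infty,\qquad y=\sum_nD_nv_n(y)\quad(y\in Y_0).$$
*It is summing if $C:=\sup_N\|D_1+\dots+D_N\|<\infty$.*

Finite sums are dense in $Y_0$, so $v_n(y)\to0$ for every $y\in Y_0$. For a summing system, summation by parts gives
$$\Big\|\sum_{n\le N}D_nb_n\Big\|\le2C\Big(|b_1|+\sum_{2\le n\le N}|b_n-b_{n-1}|\Big).\tag{4.1}$$

For $d=1$, the second assertion below goes back to Singer [18] and Pełczyński [14]. The proof uses Mazur's selection of basic sequences.

**Lemma 4.1.** *Every infinite dimensional $Y$ has a $2$-system. If $\nu(Y)\ge d$, then $Y$ has a summing $d$-system.*

*Proof.* For the first assertion, take a normalized basic sequence $(e_k)_{k\ge0}$. Put $e=e_0$ and $D_n(a_1,a_2)=a_1e_{2n-1}+a_2e_{2n}$, and let $Y_0$ be the closed span of $(e_k)_{k\ge1}$.

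Now let $\nu(Y)\ge d$. Choose a linear map $U:\mathbb R^d\to Y^{**}$ with $\operatorname{dist}(Ua,Y)\ge|a|$ for all $a$. By Goldstine's theorem, there is a net of linear maps $T:\mathbb R^d\to Y^{**}$, bounded by some $C_0$, which tends to zero pointwise weak\* and satisfies $(T-U)(\mathbb R^d)\subset Y$. In particular, $\|Ta\|\ge|a|$.

Given a finite dimensional $H\subset Y^{**}$ and $\varepsilon>0$, choose finitely many unit vectors $p\in Y^*$ which norm $H$ up to the factor $1-\varepsilon$. Then choose $T$ in the net with $|\langle Ta,p\rangle|\le\varepsilon|a|$ for all these $p$ and all $a$. For $z\in H$,
$$\|z+Ta\|\ge\max\{(1-\varepsilon)\|z\|-\varepsilon|a|,\ |a|-\|z\|\}\ge(1-3\varepsilon)\|z\|.$$
Repeating this with $\prod(1-3\varepsilon_n)\ge1/2$, we obtain $T_0,T_1,\dots$ such that
$$\Big\|\sum_{n\le N}T_na_n\Big\|\le2\Big\|\sum_{n\le M}T_na_n\Big\|\qquad(N\le M).$$

The maps $D_n:=T_n-T_{n+1}$, $n\ge0$, take values in $Y$, and their partial sums have norm at most $2C_0$. For a finite sum $y=\sum_{n\ge0}D_na_n$, put $a_{-1}=0$ and
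$$z_N:=\sum_{n\le N}T_n(a_n-a_{n-1})=\sum_{n\le N}D_na_n+T_{N+1}a_N .$$
Since $z_N=y$ for large $N$, we have $\|z_N\|\le2\|y\|$ for all $N$. Since $z_N-Ua_N\in Y$, we get $|a_N|\le2\|y\|$. Hence $\|\sum_{n\le N}D_na_n\|\le(2+2C_0)\|y\|$.

So the maps $v_n(y):=a_n$ extend to the closed span of the ranges of the $D_n$, and the expansions converge there. Take for $Y_0$ the closed span of the ranges with $n\ge1$, and put $e=D_0a$ with $a\ne0$. □

Fix a $d$-system and a Lipschitz function $\gamma:\mathbb R\to\mathbb R$. We use two choices of an affine map $a:\mathbb R\to\mathbb R^d$ and of a set $S$ of sequences in $\mathbb R^d$.

**(I)** $d=2$, $a(t)=(1,t)$ and $S=\{0\}$.

**(II)** $d=1$, $a(t)=t$ and $S=P-P$, where $P$ is the set of nondecreasing sequences $\alpha$ with $0\le\alpha_n\le1-2^{-n}$ for all $n\ge1$.

In both cases $S$ is convex, symmetric and compact for coordinatewise convergence. Each $b\in S$ satisfies $|b_n|\le1$ and $|b_1|+\sum_{n\ge2}|b_n-b_{n-1}|\le2$, so $\lim b_n$ exists. For $y\in Y_0$, define
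$$\|y\|_0:=\sum_n2^{-n}|v_n(y)|,\qquad\Psi(t,y):=\min_{b\in S}\sum_n2^{-n}\Big(|v_n(y)-a(t)-b_n|+\tfrac14|b_n|^2\Big),$$
and put
$$K:=\{y+se\mid y\in Y_0,\ s\ge\|y\|_0\},\qquad E(t):=\{y+se\mid y\in Y_0,\ s\ge\gamma(t)+\Psi(t,y)\}.$$

The cone $K$ is closed, convex and pointed. The function $\Psi$ is jointly convex, and
$$|\Psi(t,y)-\Psi(t',y')|\le|t-t'|+\|y-y'\|_0 .$$
Hence $E$ has closed graph and nonempty convex values, and $E(t)+K=E(t)$. With $L=1+\operatorname{Lip}\gamma$, we also have
$$E(t)+L|t-t'|e\subset E(t').\tag{4.2}$$

**Lemma 4.2.** *If the system is summing, there is a locally bounded map $F:\mathbb R\rightrightarrows Y$ with closed graph and convex values such that $\mathcal E_F=E$.*

*Proof.* Put $R(t):=2C(|a(t)|+2)+1$ and
$$F(t):=\{y+se\in E(t)\mid y\in Y_0,\ \|y\|\le R(t),\ s\le\gamma(t)+|a(t)|+cR(t)\}.$$
Only the inclusion $E(t)\subset F(t)+K$ needs proof. Let $y+se\in E(t)$, and let $b$ attain the minimum defining $\Psi(t,y)$. Set
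$$y':=\sum_{n\le N}D_n(a(t)+b_n)+\sum_{n>N}D_nv_n(y).$$
By (4.1), $\|y'\|\le R(t)$ for large $N$. Since $0\in S$, we have $\Psi(t,y')\le|a(t)|+cR(t)$. Thus $z:=y'+(\gamma(t)+\Psi(t,y'))e$ belongs to $F(t)$. Using $b$ as a competitor in $\Psi(t,y')$ gives
$$\Psi(t,y')+\|y-y'\|_0\le\Psi(t,y).$$
Therefore $y+se-z\in K$. □

If $y^*\in K^+$, then $|y^*(y)|\le y^*(e)\|y\|_0$ on $Y_0$. In particular, if $y^*(e)=0$, then $y^*$ vanishes on $K$ and on every $E(t)$. The other functionals are described next.

**Lemma 4.3.** *Let $y^*\in K^+$ with $y^*(e)=1$, and let $A$ be the set of all $t$ for which $y^*$ attains its infimum on $E(t)$.*

*(1) The function $t\mapsto\inf y^*(E(t))-\gamma(t)$ is affine. It is zero if $y^*$ vanishes on $Y_0$.*

*(2) In case (I), $A$ has at most one point.*

*(3) In case (II), $A$ has at most one point, or $A\subset\,]-\infty,0[$, or $A\subset\,]0,+\infty[$.*

*Proof.* There are $\ell_n\in\mathbb R^d$ with $|\ell_n|\le1$ such that $y^*(y)=-\sum2^{-n}\langle\ell_n,v_n(y)\rangle$ on $Y_0$. Put
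$$\bar\ell:=\sum_n2^{-n}\ell_n,\qquad Q(b):=\sum_n2^{-n}\big(\tfrac14|b_n|^2-\langle\ell_n,b_n\rangle\big).$$
Minimizing $y^*$ on $E(t)$ is the same as minimizing
$$\gamma(t)-\langle\bar\ell,a(t)\rangle+Q(b)+\sum_n2^{-n}\big(|z_n|-\langle\ell_n,z_n\rangle\big),\qquad z_n:=v_n(y)-a(t)-b_n,$$
over $(y,b)\in Y_0\times S$. The last sum is nonnegative. For fixed $b$, it tends to zero along $y=\sum_{n\le N}D_n(a(t)+b_n)$ as $N\to\infty$. The infimum is therefore $\gamma(t)-\langle\bar\ell,a(t)\rangle+\min_SQ$, which proves (1).

The function $Q$ is continuous and strictly convex on $S$, so it has a unique minimizer $\bar b$. Let $\lambda:=\lim\bar b_n$, which does not depend on $t$. If $t\in A$, a minimizing pair must satisfy $b=\bar b$ and $\langle\ell_n,z_n\rangle=|z_n|$ for all $n$. Since $z_n\to-(a(t)+\lambda)$, we obtain
$$a(t)+\lambda=0,\qquad\text{or}\qquad|\ell_n|=1\text{ for large }n\ \text{ and }\ \ell_n\to-\frac{a(t)+\lambda}{|a(t)+\lambda|}.\tag{4.3}$$

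In case (I), this says that $\ell_n\to-(1,t)/\sqrt{1+t^2}$. The limit determines $t$, which proves (2).

Consider case (II). If $(\ell_n)$ is neither eventually $1$ nor eventually $-1$, then (4.3) gives $A\subset\{-\lambda\}$.

Suppose that $\ell_n=1$ for $n>N$, where $N\ge1$. Then (4.3) gives $t\le-\lambda$ for all $t\in A$. Write $\bar b=\alpha-\beta$ with $\alpha,\beta\in P$. For $n>N$, replace $\alpha_n$ by $1-2^{-n}$ and $\beta_n$ by $\beta_N$. The new sequences belong to $P$, and no coordinate of their difference has decreased. Since $r^2/4-r$ is decreasing on $[-1,1]$, the value of $Q$ has not increased. By uniqueness, the difference is still $\bar b$. Hence
$$\lambda=1-\beta_N\ge2^{-N}>0,$$
and $A\subset\,]-\infty,0[$. By symmetry, $A\subset\,]0,+\infty[$ if $(\ell_n)$ is eventually $-1$. □

**Theorem 4.4.** *Let $X=\mathbb R$ and $\eta(x_1,x_2)=x_1-x_2$. Suppose that one of the following holds:*

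*(i) $\dim Y=\infty$ and $\gamma:\mathbb R\to\mathbb R$ is any Lipschitz function;*

*(ii) $\nu(Y)\ge2$ and $\gamma:\mathbb R\to\mathbb R$ is any Lipschitz function;*

*(iii) $\nu(Y)\ge1$ and $\gamma(t)=-|t|$.*

*Then there are a closed convex pointed cone $K$, a vector $e\in K$ and an admissible K-invex map $F:\mathbb R\rightrightarrows Y$ with closed convex values such that $f_{y^*}-y^*(e)\gamma$ is affine for every $y^*\in K^+$, and $f_{y^*}=\gamma$ for some $y^*\in K^+$. In cases (ii) and (iii), $F$ is locally bounded.*

*Proof.* In (i), use choice (I) for any $2$-system and put $F=E$. In (ii) and (iii), use choices (I) and (II), respectively, for a summing system, and take $F$ from Lemma 4.2. These systems exist by Lemma 4.1.

Conditions A and C are automatic, so $F$ is admissible by (4.2). The assertions about $f_{y^*}$ follow from Lemma 4.3(1). Here the Hahn–Banach theorem provides a $y^*$ with $y^*(e)=1$ and $y^*|_{Y_0}=0$, and this functional lies in $K^+$.

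Let $y^*\in K^+$, let $y_i$ minimize $y^*$ on $E(t_i)$, and let $\xi\in\partial F(t_1,y_1)(y^*)$. We show that
$$\xi(t_2-t_1)\le y^*(y_2-y_1).\tag{4.4}$$
If $t_1=t_2$, both sides are zero.

Suppose that $y^*(e)=0$. The right side is then zero. By (4.2), $\operatorname{epi}F$ is stable under adding nonnegative multiples of $(\pm1,Le)$. Hence every $\varepsilon$-normal $(\zeta,-p)$ to it satisfies $|\zeta|\le Lp(e)+\varepsilon(1+L\|e\|)$. Passing to the limit gives $|\xi|\le Ly^*(e)=0$.

It remains to consider $t_1\ne t_2$ and $y^*(e)>0$. By Lemma 4.3, this occurs only in (iii), and then $t_1,t_2$ lie in the same open half-line $H$ with endpoint $0$. Since $\gamma$ is affine on $H$, the set $\operatorname{epi}F\cap(H\times Y)$ is convex. It agrees with $\operatorname{epi}F$ near $(t_1,y_1)$ and contains $(t_2,y_2)$. Thus $(\xi,-y^*)$ is normal to this convex set at $(t_1,y_1)$, which gives (4.4). □

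We can now state the characterizations. In each of them, $X$, $\eta$ and the closed convex pointed cone $K$ vary together with $F$.

**Theorem 4.5.** *Let $Y$ be a Banach space.*

*(a) Implication (1.1) holds for all admissible maps into $Y$ if and only if $\dim Y<\infty$.*

*(b) It holds for all locally bounded admissible maps into $Y$ if and only if $Y$ is reflexive.*

*(c) It holds for all locally bounded admissible maps into $Y$ whose marginal functions $f_{y^*}$, $y^*\in K^+$, are Gâteaux differentiable if and only if $\dim Y^{**}/Y\le1$.*

*The same equivalences hold when the hypothesis of (1.1) is replaced by K-invexity of $F$.*

*Proof.* Sufficiency follows from Theorem 3.3 and Corollary 3.6.

For necessity, note that a map which is K-preinvex for $\eta(x_1,x_2)=x_1-x_2$ has convex marginal functions $f_{y^*}$, $y^*\in K^+$. For (b), use Theorem 4.4(iii). For (a) and (c), use Theorem 4.4(i) and (ii), respectively, with $\gamma(t)=-\sqrt{1+t^2}$. All these maps are K-invex, and K-invexity implies invariant K-monotonicity. □

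**Corollary 4.6.** *Let $Y\ne\{0\}$. Consider families of nonempty closed convex sets $B_i+K$, where the $B_i$ are bounded and $K\ne\{0\}$ is a closed convex pointed cone common to the family. Suppose that every $y^*\in K^+$ which attains its infimum on two members vanishes on $K$. The largest possible size of such a family is one if $\nu(Y)=0$, and three if $\nu(Y)=1$. If $\nu(Y)\ge2$, there is such a family indexed by $\mathbb R$.*

*Proof.* The functionals in $K^+$ which do not vanish on $K$ form a relatively open set $W$. It is nonempty because $K$ is not a subspace.

If $\nu(Y)=0$, each of them attains its infimum on every member, as in the proof of Theorem 3.3. If $\nu(Y)=1$, Lemma 3.4, with each $I_i$ a point, excludes four members. By Lemmas 4.2 and 4.3, the sets $E(-1),E(0),E(1)$ of case (II) give three. If $\nu(Y)\ge2$, take all the sets $E(t)$ of case (I) for a summing system. □

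**Example 4.1.** The usual bases give a $2$-system in $\ell_2$, a summing $1$-system in $J$ and a summing $2$-system in $J\oplus J\oplus\mathbb R$. In each case $Y=Y_0\oplus\mathbb Re$, so $e\in\operatorname{int}K$. These spaces are separable and Asplund and have the Radon–Nikodým property. The maps of Theorem 4.4 into them satisfy every hypothesis of [13, Theorems 3.7 and 3.8] except attainment. In $J\oplus J\oplus\mathbb R$, the choice $\gamma(t)=-\sqrt{1+t^2}$ gives a locally bounded K-invex map for which every $f_{y^*}$, $0\ne y^*\in K^+$, is real analytic and strictly concave. By Corollary 3.6, no admissible map with these properties exists from $\mathbb R$ into $J$ for this $\eta$.

**Remark 4.1.** The failure is not caused by the restriction to $M_{y^*}$ in Definition 2.1. For an admissible map, $\partial F(x,y)(y^*)\ne\emptyset$ already forces $y$ to minimize $y^*$ on $\mathcal E_F(x)$. Indeed, by convexity of the values, an $\varepsilon_k$-normal $(\xi_k,-y_k^*)$ at $(x_k,y_k)$ satisfies $y_k^*(z-y_k)\ge-\varepsilon_k\|z-y_k\|$ for $z\in\mathcal E_F(x_k)$. The epi-Lipschitz property allows us to pass to the limit. Since (4.4) was proved for all minimizers on $E(t_i)$, our maps pass the monotonicity test at all points of their epigraphs.

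**Remark 4.2.** Theorem 4.5 concerns all closed convex pointed cones in $Y$, and we make no claim of necessity for a cone fixed in advance. The cones constructed above are not normal. For $|a|=1$, the two vectors $\pm D_na+2^{-n}e$ belong to $K$ and their sum tends to zero, while $\|D_na\|\ge1/c$.
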